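# On an orientation relaxation for the Multiway Cut problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph with $n$ vertices, edge costs and $k$ terminals, Multiway Cut asks for a cheapest set of edges that separates every two terminals. Erdős, Frank and Székely [12] bounded the optimum $\mathsf{OPT}$ from below by orienting the graph and adding up the maximum flows that the terminals can each receive from the others. Let $\nu$ be the best bound of this kind, with integer costs read as parallel edges.

We show that the fractional version of $\nu$ equals the geometric relaxation of Călinescu, Karloff and Rabani. By building a fractional orientation greedily, we obtain a deterministic $28/17$-approximation algorithm that uses at most $kn$ minimum cut computations and no linear programming. We also prove that $\mathsf{OPT}\le \frac{28}{17}\nu$ when all non-terminals have even degree, and that $\mathsf{OPT}\le 1.997\,\nu$ in every graph. The earlier guarantees known to us, both for combinatorial algorithms and for $\nu$, tend to 2 as $k$ grows.

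## 1 Introduction

An instance of Multiway Cut consists of an undirected graph $G=(V,E)$, costs $c_e\ge0$, and a set $S=\{s_1,\dots,s_k\}$ of $k\ge 2$ *terminals*. A multiway cut is a set of edges meeting every path between distinct terminals, and $\mathsf{OPT}$ denotes the least cost of one.

Dahlhaus et al. [11] showed that the problem is NP-hard for $k\ge3$, and obtained the ratio $2-2/k$ from $k$ minimum cuts. The local search of Boykov, Veksler and Zabih [3] also uses minimum cuts, and has ratio 2. Călinescu, Karloff and Rabani [6] reached $3/2-1/k$ by rounding a linear program, whose value we call $\mathsf{CKR}$. Better rounding schemes [13, 5, 16] have led to the ratio 1.2787 of Brakensiek et al. [4]. Chakarov and Makarychev [7] have shown that the integrality gap is at least 1.2325 for large $k$. To our knowledge, every published algorithm whose ratio stays bounded below 2 for all $k$ solves and rounds this program.

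Vazirani [17] proposed a *bidirected* relaxation, $\mathsf{BiDir}$, whose dual is a flow problem, and asked how it relates to $\mathsf{CKR}$. Chekuri, Gupta and Kumar [9] proved that $\mathsf{BiDir}\le\mathsf{CKR}$, sometimes strictly. They also showed that $\mathsf{BiDir}$ is incomparable with an older bound of Erdős, Frank and Székely [12], which is our subject.

To obtain this bound, orient the edges of $G$. For each terminal separately, compute the maximum flow that it can receive from the other terminals, and add the $k$ values. Then $\nu$ is the largest such sum. Whenever we speak of $\nu$, costs are integers, and an edge of cost $c$ stands for $c$ parallel edges that may be oriented independently. Allowing the cost of an edge to be divided arbitrarily between its two directions gives a fractional bound $\nu^*$.

It is proved in [12] that $\nu=\mathsf{OPT}$ when $G-S$ is a tree. For general graphs, the best guarantee we know of is $\mathsf{OPT}\le(2-2/k)\nu$, inherited from the cuts of [11]. We prove the following.

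- On every instance, $\nu^*=\mathsf{CKR}$ (Theorem 3.1). Thus $\mathsf{CKR}$ is itself a bidirected flow bound, and it dominates both of the bounds compared in [9].
- If $q\ge3$ is odd and at least $3q-3$ edges leave every nonempty set of non-terminals, then $\nu\ge(1-2/q)\,\mathsf{CKR}$ (Theorem 3.3).
- A deterministic greedy algorithm, using at most $kn$ minimum cut computations, approximates Multiway Cut within $28/17<1.648$ (Theorem 4.1). It returns a fractional orientation certifying this ratio.
- If every non-terminal has even degree, then $\mathsf{OPT}\le\frac{28}{17}\nu$ (Theorem 4.1).
- In every graph, $\mathsf{OPT}\le\frac{1320}{661}\nu$ (Theorem 5.1).

In particular, every instance with integer costs satisfies

$$\nu\ \le\ \nu^*\ =\ \mathsf{CKR}\ \le\ \mathsf{OPT}\ \le\ 1.997\,\nu .$$

By [7], neither constant in our upper bounds on $\mathsf{OPT}/\nu$ can be lowered below 1.2325.

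## 2 Notation and Preliminaries

Graphs may have parallel edges but no loops. Let $n=|V|$ and $N=V\setminus S$. For $A\subseteq V$, let $d(A)$ be the cost of the edges with exactly one end in $A$. The function $d$ is submodular. For a function $b$ on $V$ we write $b(A)=\sum_{v\in A}b(v)$.

Let $\mathcal I_i$ be the family of sets $A$ with $A\cap S=\{s_i\}$, and put

$$\lambda_i=\min_{A\in\mathcal I_i}d(A),\qquad \tau=\tfrac12\sum_i\lambda_i .$$

The union of $k$ cuts attaining these minima is a multiway cut of cost at most $2\tau$ [11].

A *fractional orientation* $y$ assigns capacities $y(u,v),y(v,u)\ge0$ with sum $c_e$ to the two directions of each edge $e=\{u,v\}$. Let $\rho_y(A)$ be the capacity entering $A$, and define

$$\operatorname{val}(y)=\sum_{i=1}^k\ \min_{A\in\mathcal I_i}\rho_y(A).$$

Then $\nu^*$ is the maximum of $\operatorname{val}(y)$, and $\nu$ is its maximum over integral $y$. An optimal multiway cut is given by a partition of $V$ into sets $V_i\in\mathcal I_i$. Its cost is $\sum_i\rho_y(V_i)$ for every $y$, so $\nu^*\le\mathsf{OPT}$.

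There is also a description of $\nu$ by trails, that is, walks without repeated edges. In a graph with unit costs, call a family of directed trails *compatible* if:

- each trail leads from a terminal to a different terminal;
- no edge is traversed in both directions; and
- trails with the same destination are edge-disjoint.

By Menger's theorem, $\nu$ is the largest size of a compatible family.

The value of an orientation is determined by its in-degrees at the non-terminals.

**Lemma 2.1** *Let $y$ be a fractional orientation. For $v\in N$ let $b(v)$ be the capacity leaving $v$ minus the capacity entering $v$, and let $b=0$ on $S$. Then*

$$\operatorname{val}(y)=\tfrac12 b(N)+\tfrac12\sum_i\min_{A\in\mathcal I_i}\bigl(d(A)-b(A)\bigr).\tag{2.1}$$

*If the costs are integers and $\rho_y(v)$ is an integer for every $v\in N$, then $\nu\ge\operatorname{val}(y)$.*

**Proof:** Let $\beta_i$ be the capacity leaving $s_i$ minus the capacity entering it. For $A\in\mathcal I_i$ we have $2\rho_y(A)=d(A)-b(A)-\beta_i$. Since $\sum_i\beta_i=-b(N)$, equation (2.1) follows.

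For the second statement, consider the system $y'\ge0$, $\ y'(u,v)+y'(v,u)=c_e$ for $e=\{u,v\}\in E$, and $\rho_{y'}(v)=\rho_y(v)$ for $v\in N$. Each variable occurs in one edge equation and at most one vertex equation, so the matrix is totally unimodular. The system has the solution $y$, and hence has an integral solution. By (2.1), that solution has the same value as $y$. ∎

## 3 Equivalence with the CKR relaxation

Let $\Delta=\{p\in\mathbb R_{\ge0}^k:\sum_ip_i=1\}$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. The value $\mathsf{CKR}$ is the minimum of

$$\sum_{e=\{u,v\}}\tfrac12c_e\|z(u)-z(v)\|_1$$

over maps $z:V\to\Delta$ with $z(s_i)=\mathbf e_i$. For Steiner trees, Chakrabarty, Devanur and Vazirani [8] proved that a relaxation by simplex embeddings is equivalent to a bidirected one. The next theorem is a counterpart for Multiway Cut.

**Theorem 3.1** *For every instance, $\nu^*=\mathsf{CKR}$.*

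**Proof:** Write $t^+=\max\{t,0\}$, and apply this to vectors coordinatewise. Let $Z$ be the set of maps $z:V\to[0,1]^k$ with $z(s_i)=\mathbf e_i$ for all $i$. Summing over both directions of every edge, put

$$\Phi(y,z)=\sum_{(u,v)}y(u,v)\,\|(z(v)-z(u))^+\|_1=\sum_i\int_0^1\rho_y(\{v:z(v)_i>t\})\,dt .$$

For $0<t<1$ the set in the $i$-th integral belongs to $\mathcal I_i$. Moreover, every choice of one set from each $\mathcal I_i$ arises from a 0/1-valued $z\in Z$. Thus $\operatorname{val}(y)=\min_{z\in Z}\Phi(y,z)$.

The function $\Phi$ is continuous, linear in $y$ and convex in $z$, and both domains are compact and convex. The minimax theorem gives

$$\nu^*=\min_{z\in Z}\sum_{e=\{u,v\}}c_e\,D(z(u),z(v)),\qquad D(p,q)=\max\{\|(p-q)^+\|_1,\ \|(q-p)^+\|_1\}.\tag{3.2}$$

On $\Delta$ we have $D(p,q)=\frac12\|p-q\|_1$, so $\nu^*\le\mathsf{CKR}$.

For the converse, given $p\in[0,1]^k$, let $\theta(p)$ be the unique real number with $\sum_i(p_i-\theta(p))^+=1$. Define $r(p)\in\Delta$ by $r(p)_i=(p_i-\theta(p))^+$. The map $r$ fixes every point of $\Delta$. Take two points $p,q$, named so that $\theta(p)\ge\theta(q)$. Then $r(p)_i-r(q)_i\le(p_i-q_i)^+$ for every $i$, and so

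$$\tfrac12\|r(p)-r(q)\|_1=\|(r(p)-r(q))^+\|_1\le\|(p-q)^+\|_1\le D(p,q).$$

Applying $r$ to a minimizer in (3.2) shows that $\mathsf{CKR}\le\nu^*$. ∎

Consequently $\mathsf{CKR}$ is exact wherever $\nu$ is. Its exactness when $G-S$ is a tree was stated without proof in [9]. For unit costs this now follows directly from [12].

When the non-terminals are well connected, little is lost by requiring integrality. We use a theorem of Lovász, Thomassen, Wu and Zhang [14].

**Theorem 3.2 (Lovász, Thomassen, Wu & Zhang)** *Let $q\ge3$ be odd, let $H$ be a $(3q-3)$-edge-connected multigraph, and let $\beta:V(H)\to\mathbb Z_q$ sum to zero. Then $H$ has an orientation in which out-degree minus in-degree is $\beta(v)$ modulo $q$ at every vertex $v$.*

**Theorem 3.3** *Let the costs be integers and let $q\ge3$ be odd. If $d(X)\ge3q-3$ for every nonempty $X\subseteq N$, then $\nu\ge(1-2/q)\,\mathsf{CKR}$.*

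**Proof:** Pass to unit costs, and let $y$ be an optimal fractional orientation. We may assume $N\neq\emptyset$, since otherwise Lemma 2.1 gives $\nu=\nu^*$.

For each edge, the ceilings of $(q-2)y(u,v)$ and $(q-2)y(v,u)$ sum to at most $q-1$. So we can choose integer arc capacities $w\ge(q-2)y$ with $w(u,v)+w(v,u)=q-1$ on every edge.

Identify all terminals and discard loops. The resulting graph is $(3q-3)$-edge-connected. Apply Theorem 3.2 with $\beta(v)=d(v)+2\rho_w(v)$ for $v\in N$, choosing $\beta$ at the remaining vertex so that the sum is zero. Orient the discarded edges arbitrarily. Since $q$ is odd, this gives an integral orientation $o$ of $G$ with $\rho_o(v)\equiv-\rho_w(v)\pmod q$ for all $v\in N$.

Now $y'=(w+o)/q$ is a fractional orientation with integer in-degrees on $N$, and $y'\ge(1-2/q)y$. Lemma 2.1 and Theorem 3.1 give $\nu\ge\operatorname{val}(y')\ge(1-2/q)\,\mathsf{CKR}$. ∎

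## 4 A greedy algorithm

An optimal orientation is not needed to improve on the factor 2.

**Theorem 4.1** *There is a deterministic polynomial-time algorithm, using at most $kn$ minimum $s$-$t$ cut computations, that finds a multiway cut $F$ and a fractional orientation $y$ with*

$$c(F)\le\tfrac{28}{17}\operatorname{val}(y)\le\tfrac{28}{17}\,\mathsf{OPT}.$$

*If the costs are integers, then $y$ is half-integral. If in addition $d(v)$ is even for all $v\in N$, then $\mathsf{OPT}\le\frac{28}{17}\nu$.*

The algorithm follows the primal-dual pattern of Bar-Yehuda and Even [1]: raise variables one at a time until the tight sets cover everything. The usual analysis loses the number of tight sets containing a vertex, which here can be $k$. We will convert the cover into a cut in such a way that the loss is at most $14/3$.

### 4.1 Building the orientation

Call $b:V\to\mathbb R_{\ge0}$ *feasible* if it vanishes on $S$ and

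$$\sigma_i(A):=d(A)-\lambda_i-b(A)\ \ge\ 0\qquad\text{for all } i \text{ and all } A\in\mathcal I_i .$$

A set $A\in\mathcal I_i$ is *tight* if $\sigma_i(A)=0$. The first phase of the algorithm is as follows.

1. Set $b=0$. For each $i$, choose $A_i\in\mathcal I_i$ with $d(A_i)=\lambda_i$.
2. For each $v\in N$, in any order, find an index $i$ and a set $A\in\mathcal I_i$ containing $v$ that minimize $\sigma_i(A)$. Increase $b(v)$ by this minimum, and replace $A_i$ by $A_i\cup A$.

For fixed $v$ and $i$, the minimization in Step 2 is a minimum cut problem. Indeed, after adding an edge $\{s_i,u\}$ of cost $b(u)$ for each $u\in N$, a set $A\in\mathcal I_i$ has cut value $d(A)+b(N)-b(A)$. This phase therefore uses $k+k(n-k)$ minimum cuts.

**Lemma 4.2** *At the end of this phase, $b$ is feasible, every $A_i$ is tight, and $\bigcup_iA_i=V$.*

**Proof:** Each increase preserves feasibility and makes the chosen set tight. A tight set stays tight, since $\sigma_i$ never increases and remains nonnegative. If $A,A'\in\mathcal I_i$ are tight, submodularity gives $\sigma_i(A\cup A')+\sigma_i(A\cap A')\le0$, so their union is tight. Finally, $s_i\in A_i$, and each non-terminal is covered when it is processed. ∎

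**Lemma 4.3** *If $b$ is feasible, then $b(X)\le d(X)$ for every $X\subseteq N$. One maximum flow computation gives a fractional orientation $y$ with $\operatorname{val}(y)\ge\tau+\frac12b(N)$.*

**Proof:** Take $I\in\mathcal I_1$ with $d(I)=\lambda_1$. For $X\subseteq N$,

$$b(X)\le b(X\cup I)\le d(X\cup I)-d(I)\le d(X).$$

By the max-flow min-cut theorem, there is a flow $g$ with capacities $c$ that sends $b(v)$ units from each $v\in N$ to $S$. Write $g(v,u)=-g(u,v)$ and set $y(u,v)=\frac12(c_e+g(u,v))$. At each $v\in N$, the capacity leaving minus the capacity entering is $b(v)$. Feasibility and (2.1) give the bound on $\operatorname{val}(y)$. ∎

### 4.2 Building the cut

Give each vertex the *list* $L(v)=\{i:v\in A_i\}$. Every list is nonempty, and $L(s_i)=\{i\}$.

Choose a uniformly random tournament on $\{1,\dots,k\}$. Independently, let $r=4$ with probability $8/9$, and let $r=3$ otherwise. Call a nonempty set $L\subseteq\{1,\dots,k\}$ *good* if $|L|\le r$ and the tournament is transitive on $L$. For a good set, let $\ell(L)$ be the member that beats all other members. For any other set, let $\ell(L)=0$.

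Label each vertex $v$ with $\ell(L(v))$, and let $F_1$ consist of the edges whose ends have different labels. Since $s_i$ gets label $i$, this is a multiway cut.

For the analysis, put $m(j)=\min\{j,14/3\}$ and $\psi(j)=j-m(j)$.

**Lemma 4.4** *For any nonempty sets $L$ and $L'$,*

$$\Pr[\ell(L)\ne\ell(L')]\ \le\ \tfrac12|L\,\triangle\,L'|-\tfrac12\bigl|\psi(|L|)-\psi(|L'|)\bigr| .$$

**Proof:** Let $q_j$ be the probability that a given $j$-element set is good. Of the $2^{\binom j2}$ tournaments on the set, $j!$ are transitive. Hence

$$q_1=q_2=1,\qquad q_3=\tfrac34,\qquad q_4=\tfrac38\cdot\tfrac89=\tfrac13,\qquad q_j=0\quad(j\ge5).$$

First suppose that $|L|=j$ and that $L'$ is $L$ with one element added. If $L$ is not good, neither is $L'$, and both labels are 0. If $L$ is good, the labels agree exactly when $L'$ is good and $\ell(L')\in L$. By symmetry, this last event has probability $\frac j{j+1}q_{j+1}$. So the labels differ with probability $q_j-\frac{j}{j+1}q_{j+1}$. This is $1/2$ for $j=1,2,3$, it is $1/3$ for $j=4$, and it is 0 for $j\ge5$. In every case it equals $\frac12(m(j+1)-m(j))$.

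For general $L,L'$, let $U=L\cup L'$. Pass from each of $L$ and $L'$ to $U$ by adding one element at a time. The union bound gives

$$\begin{aligned}2\Pr[\ell(L)\ne\ell(L')]&\le 2m(|U|)-m(|L|)-m(|L'|)\\&=|L\,\triangle\,L'|-\bigl(2\psi(|U|)-\psi(|L|)-\psi(|L'|)\bigr).\end{aligned}$$

Since $\psi$ is nondecreasing, the last expression in parentheses is at least $\bigl|\psi(|L|)-\psi(|L'|)\bigr|$. ∎

**Lemma 4.5** $\ \mathbb E[c(F_1)]\le\tau+\frac73\,b(N)$.

**Proof:** Because the sets $A_i$ are tight,

$$\sum_{e=\{u,v\}}c_e|L(u)\,\triangle\,L(v)|=\sum_id(A_i)=2\tau+\sum_vb(v)|L(v)|.\tag{4.3}$$

Write $\psi_v=\psi(|L(v)|)$ and $X_t=\{v:\psi_v>t\}$. Since $\psi_v=0$ at terminals, $X_t\subseteq N$ for $t\ge0$. Lemma 4.3 gives

$$\sum_{e=\{u,v\}}c_e|\psi_u-\psi_v|=\int_0^\infty d(X_t)\,dt\ \ge\ \int_0^\infty b(X_t)\,dt=\sum_vb(v)\psi_v.\tag{4.4}$$

Combining Lemma 4.4 with (4.3) and (4.4), we obtain

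$$\mathbb E[c(F_1)]\le\tau+\tfrac12\sum_vb(v)\,m(|L(v)|)\le\tau+\tfrac73b(N).$$

∎

**Proof of Theorem 4.1:** Whether a given edge lies in $F_1$ depends only on $r$ and on at most 12 arcs of the tournament. The method of conditional expectations therefore finds, in polynomial time, a cut $F_1$ whose cost is at most the bound in Lemma 4.5. Let $F_2$ be the union of the cuts found in Step 1, and let $F$ be the cheaper of $F_1$ and $F_2$. With $y$ as in Lemma 4.3,

$$c(F)\le\tfrac6{17}\Bigl(\tau+\tfrac73b(N)\Bigr)+\tfrac{11}{17}\cdot2\tau=\tfrac{28}{17}\Bigl(\tau+\tfrac12b(N)\Bigr)\le\tfrac{28}{17}\operatorname{val}(y).$$

The number of maximum flow or minimum cut computations is $k+k(n-k)+1\le kn$.

If the costs are integers, then $b$ is integral and $g$ can be chosen integral, so $y$ is half-integral. Suppose also that $d(v)$ is even for all $v\in N$. Then $d(A)\equiv d(s_i)\equiv\lambda_i\pmod2$ for every $A\in\mathcal I_i$. By induction, every increase in Step 2 is even. Thus $\rho_y(v)=\frac12(d(v)-b(v))$ is an integer for $v\in N$, and Lemma 2.1 gives $\nu\ge\operatorname{val}(y)$. ∎

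## 5 Integral orientations of arbitrary graphs

The greedy algorithm starts from $b=0$, which no integral orientation realizes if some non-terminal has odd degree. A different argument removes the parity assumption.

**Theorem 5.1** *Every instance with integer costs satisfies $\mathsf{OPT}\le\frac{1320}{661}\,\nu\le1.997\,\nu$.*

We assume unit costs throughout this section. An *$S$-path* is a path whose ends are distinct terminals. Let $\mu$ be the maximum number of edge-disjoint $S$-paths. For $R\subseteq S$, let $\lambda(R)$ be the minimum size of a cut separating $R$ from $S\setminus R$, with $\lambda(\emptyset)=\lambda(S)=0$.

We show that a packing of $S$-paths can be enlarged to a compatible family whenever it falls short of $\lambda(R)$ across some bipartition. We then bound $\lambda(R)$ from below for a random $R$.

### 5.1 From paths to orientations

The first lemma is a form of the decomposition into paths and three-terminal trees that appears in work on the terminal backup problem [2]. We include a proof.

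**Lemma 5.2** $\ 2\tau\le\mu+\nu$.

**Proof:** We use induction on $|V|+|E|$.

Suppose that $d(A)=\lambda_i$ for some $A\in\mathcal I_i$ other than $\{s_i\}$. Contract $A$ into $s_i$ and delete loops. This decreases no $\lambda_j$. By Menger's theorem, $G$ has edge-disjoint paths $P_e$, one for each edge $e$ leaving $A$, such that $P_e$ starts at $s_i$, runs inside $A$, and ends with $e$. Replacing $e$ by $P_e$ turns trails of the contracted graph into trails of $G$, preserving edge-disjointness and compatibility. So the contraction increases neither $\mu$ nor $\nu$, and induction applies.

We may now assume that $d(A)\ge\lambda_i+1$ for all $i$ and all $A\in\mathcal I_i$ other than $\{s_i\}$. If an edge has both ends in $N$, deleting it changes no $\lambda_i$, and induction applies again.

Otherwise, $G$ is an edge-disjoint union of edges between terminals and stars centered at non-terminals, and $2\tau=\sum_id(s_i)$. An edge between terminals contributes 2 to this sum, and gives one $S$-path and one member of a compatible family.

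Consider a star with center $v$ and $t$ edges, of which $t_i$ go to $s_i$. It contributes $t$ to $2\tau$. Since $d(\{s_i,v\})>d(s_i)$, we have $t_i\le h:=\lfloor t/2\rfloor$. List the edges grouped by terminal, and pair the $j$-th with the $(j+h)$-th for $1\le j\le h$. This gives $h$ edge-disjoint $S$-paths.

Next choose $i$ with $t_i$ largest. Direct the edges from $s_i$ into $v$, and the other edges out of $v$. Each $s_j\ne s_i$ receives $t_j$ edge-disjoint paths from $s_i$. This gives a compatible family of size $t-t_i\ge t-h$. Adding the contributions proves the lemma. ∎

The next proof uses a rerouting argument in the spirit of Conforti, Hassin and Ravi [10]. Here a trail may also branch to serve two different terminals.

**Lemma 5.3** *Let $\mathcal P$ be a family of edge-disjoint $S$-paths, let $R\subseteq S$, and suppose that exactly $a$ members of $\mathcal P$ have exactly one end in $R$. Then*

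$$\nu\ \ge\ |\mathcal P|+\tfrac14\bigl(\lambda(R)-a\bigr).$$

**Proof:** Call the terminals in $R$ red and the others blue. If only one color occurs, the claim is just $\nu\ge|\mathcal P|$. So assume that both occur. Direct each path of $\mathcal P$ with two blue ends from one end to the other, and call these the *blue paths*. Let $\mathcal Q$ consist of the other members of $\mathcal P$.

Let $X\subseteq V$ satisfy $X\cap S=R$. At most $d(X)-a$ edges of its cut lie on blue paths. Exactly half of these enter $X$, since a blue path starts and ends outside $X$. The number of cut edges that either enter $X$ or are still undirected is therefore at least $\frac12(d(X)+a)$. By Menger's theorem for mixed graphs, there are

$$f\ \ge\ \tfrac12\bigl(\lambda(R)+a\bigr)\tag{5.5}$$

edge-disjoint trails from blue terminals to red terminals that respect the directions of the blue paths.

Write each such trail as a *trunk* followed by a *tail*. A tail is either empty, or is a subpath of some $P\in\mathcal Q$ that finishes at a red end of $P$. Among all families of $f$ trails as above, and all ways of dividing them, choose a family $\mathcal Z$ with the fewest trunk edges.

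Suppose that $P\in\mathcal Q$ shares an edge with $\mathcal Z$, and let $s$ be a red end of $P$. We claim that the edge $e$ of $P$ nearest to $s$ that is used by $\mathcal Z$ belongs to a tail. Otherwise, stop the trunk containing $e$ just before it traverses $e$, and continue along $P$ to $s$ as a new tail. This tail uses only previously unused edges, and possibly $e$. The number of trunk edges has decreased, a contradiction.

Thus each $P\in\mathcal Q$ that shares an edge with $\mathcal Z$ contains a nonempty tail. By edge-disjointness, it contains at most one for each of its red ends. Let $a_0\le a$ count these paths having one red end. Let $a_1$ and $a_2$ count those having two red ends and, respectively, one or two nonempty tails. Then

$$f\ge a_0+a_1+2a_2 .\tag{5.6}$$

Consider a path $P$ counted by $a_1$, with ends $s$ and $s'$, whose tail runs from $w$ to $s'$. By the claim, $\mathcal Z$ uses no edge of $P$ between $s$ and $w$. Form a new trail, called a *branch*, by following the corresponding trunk to $w$ and then following $P$ to $s$.

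Now take the blue paths, the trails of $\mathcal Z$, the branches, and all members of $\mathcal Q$ sharing no edge with $\mathcal Z$, each of the last directed toward a red end. No edge is traversed in both directions. Only the blue paths have blue destinations, and they are edge-disjoint. Among the trails with red destinations, the only ones sharing edges are a branch and the member of $\mathcal Z$ from which it was formed, and these have different destinations. So the family is compatible.

Its size is

$$\bigl(|\mathcal P|-a_0-a_1-a_2\bigr)+f+a_1=|\mathcal P|+f-a_0-a_2 .$$

By (5.6) this is at least $|\mathcal P|+\frac12(f-a_0)\ge|\mathcal P|+\frac12(f-a)$. Now apply (5.5). ∎

### 5.2 A random bipartition of the terminals

We turn the minimum cuts for all bipartitions into a single embedding by taking degree-one Fourier coefficients. Decoding functions on a cube by their significant coordinates is familiar from hardness reductions such as [15]. We round the embedding with the scheme of [6], using a nonuniform threshold as in [13].

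**Lemma 5.4** *If $R$ is a uniformly random subset of $S$, then $\mathbb E[\lambda(R)]\ge\frac{45}{176}\,\mathsf{OPT}$.*

**Proof:** Represent $R$ by a uniformly random $\xi\in\{-1,1\}^k$. For each $\xi$ fix a minimum cut, written as a map $h_\xi:V\to\{-1,1\}$ with $h_\xi(s_i)=\xi_i$. Define $z(v)\in\mathbb R^k$ by $z(v)_i=\mathbb E[\xi_ih_\xi(v)]$. Then $z(s_i)=\mathbf e_i$. Also $\|z(u)-z(v)\|_\infty\le2\Pr[h_\xi(u)\ne h_\xi(v)]$, so

$$\sum_{\{u,v\}\in E}\|z(u)-z(v)\|_\infty\le2\,\mathbb E[\lambda(R)].\tag{5.7}$$

For any index set $J$ we have $\sum_{i\in J}z(v)_i\le\mathbb E\bigl|\sum_{i\in J}\xi_i\bigr|$. The right side is 1 when $|J|=2$ and $3/2$ when $|J|=4$. Hence every $z(v)$ lies in the convex set $K$ of points in which any two coordinates sum to at most 1 and any four sum to at most $3/2$.

Choose a uniformly random order of $\{1,\dots,k\}$. Independently, choose $\theta$ with density $16/15$ on $(3/8,5/8]$ and density $88/45$ on $(5/8,1)$. The total mass is $\frac4{15}+\frac{11}{15}=1$. Label a point $p\in K$ with the first $i$ in the order such that $p_i>\theta$, or with 0 if there is none. We claim that for $p,q\in K$,

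$$\Pr[p\text{ and }q\text{ get different labels}]\le\tfrac{88}{45}\|p-q\|_\infty .\tag{5.8}$$

Divide the segment from $p$ to $q$ into finitely many pieces, on each of which the coordinates keep a fixed weak order and the largest coordinate does not cross $5/8$. By the union bound, it suffices to treat one piece. After renaming coordinates, we may therefore assume that $p_1\ge\dots\ge p_k$ and $q_1\ge\dots\ge q_k$, and that $p_1,q_1$ are both at least $5/8$ or both at most $5/8$.

The sets $\{i:p_i>\theta\}$ and $\{i:q_i>\theta\}$ are now initial segments of $1,\dots,k$. If the labels differ, the element $j$ of the larger segment that comes first in the random order lies outside the smaller segment. Then $\theta$ lies between $p_j$ and $q_j$, and $j$ comes first among $1,\dots,j$. The probability in (5.8) is thus at most

$$\sum_j\frac1j\Pr[\theta\text{ lies between }p_j\text{ and }q_j].$$

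If $p_1,q_1\ge5/8$, all other coordinates are at most $3/8$. Only $j=1$ contributes, and (5.8) follows. If $p_1,q_1\le5/8$, only $j\le3$ contribute, since any coordinate after the third is at most $3/8$. The sum is then at most

$$\Bigl(1+\frac12+\frac13\Bigr)\frac{16}{15}\,\|p-q\|_\infty=\frac{88}{45}\,\|p-q\|_\infty .$$

This proves (5.8).

Give each vertex $v$ the label of $z(v)$. Terminal $s_i$ gets label $i$, so the edges with differently labeled ends form a multiway cut. By (5.7) and (5.8), its expected size is at most $\frac{176}{45}\,\mathbb E[\lambda(R)]$. ∎

**Proof of Theorem 5.1:** Fix a family $\mathcal P$ of $\mu$ edge-disjoint $S$-paths, and apply Lemma 5.3 to a uniformly random $R$. The expected value of $a$ is $\mu/2$, so

$$\nu\ge\tfrac78\mu+\tfrac14\,\mathbb E[\lambda(R)].$$

Lemma 5.2 gives $\mu\ge2\tau-\nu\ge\mathsf{OPT}-\nu$. Together with Lemma 5.4, this yields

$$\tfrac{15}8\,\nu\ \ge\ \Bigl(\tfrac78+\tfrac{45}{704}\Bigr)\mathsf{OPT}=\tfrac{661}{704}\,\mathsf{OPT},$$

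which is the stated bound. ∎

## 6 Discussion

The algorithm of Section 4 does not improve on the ratio 1.2787 obtained by solving the CKR relaxation. It shows that a greedily chosen dual solution, found with minimum cuts alone, already gives a ratio well below 2. The algorithm processes vertices in an arbitrary order and never decreases $b$. Can a better order, or local exchanges, bring the ratio down to $3/2$?

The worst-case value of $\mathsf{OPT}/\nu$ remains open. It lies between 1.2325 and 1.997, and is at most $28/17$ when the non-terminals have even degree. For such graphs, Section 4 proves

$$\mathsf{OPT}-\tau\le\tfrac{14}3(\nu-\tau).$$

Does this hold with 2 in place of $14/3$, and without the parity assumption? A positive answer would give $\mathsf{OPT}\le\frac43\nu$ in every graph.

## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2(2):198–203, 1981.

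[2] A. Bernáth, Y. Kobayashi, and T. Matsuoka. The generalized terminal backup problem. *SIAM J. Discrete Math.*, 29(3):1764–1782, 2015.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. In *Proceedings of ICCV*, 377–384, 1999.

[4] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved approximation algorithms for Multiway Cut by large mixtures of new and old rounding schemes. arXiv:2603.28700, 2026.

[5] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proceedings of STOC*, 2013.

[6] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for Multiway Cut. *J. Comput. System Sci.*, 60(3):564–574, 2000.

[7] D. Chakarov and Y. Makarychev. An integrality-gap lower bound of 1.2325 for Minimum Multiway Cut. arXiv:2611.06957, 2026.

[8] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Program.*, 130(1):1–32, 2011.

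[9] C. Chekuri, A. Gupta, and A. Kumar. On a bidirected relaxation for the Multiway Cut problem. *Discrete Appl. Math.*, 150:67–79, 2005.

[10] M. Conforti, R. Hassin, and R. Ravi. Reconstructing edge-disjoint flow paths. *Oper. Res. Lett.*, 31(4):273–276, 2003.

[11] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23(4):864–894, 1994.

[12] P. L. Erdős, A. Frank, and L. Székely. Minimum multiway cuts in trees. *Discrete Appl. Math.*, 87(1-3):67–75, 1998.

[13] D. Karger, P. Klein, C. Stein, M. Thorup, and N. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Math. Oper. Res.*, 29(3):436–461, 2004.

[14] L. M. Lovász, C. Thomassen, Y. Wu, and C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. *J. Combin. Theory Ser. B*, 103(5):587–598, 2013.

[15] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proceedings of STOC*, 2008.

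[16] A. Sharma and J. Vondrák. Multiway cut, pairwise realizable distributions, and descending thresholds. In *Proceedings of STOC*, 2014.

[17] V. V. Vazirani. *Approximation Algorithms*. Springer-Verlag, 2001.
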